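# Relayed Online Multi-Task Learning over Unknown Task Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much each individual task can gain in online multi-task learning when the task relationships are unknown and indirect. Two tasks are linked if a short correction turns the optimal predictor of one into that of the other. We give an algorithm under which transfer across $D$ links costs only about $\log D$ times as much as transfer across one, without knowledge of the links or assumptions on the remaining tasks. For every weighted network of $K$ tasks, we identify the minimax regret of every task up to polylogarithmic factors and terms in $K$. We also prove that the $\log D$ rate is optimal, and that it becomes $\exp(\Theta(\sqrt{\log D}))$ under unknown bounded covariate shift. Under the planted clique hypothesis, it becomes $D^{1-o(1)}$ for polynomial-time learners.

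## 1 Introduction

Multi-task learning promises that a task with little data can profit from the data of others. Murugesan et al. [1] pursued a demanding form of this promise, in which the relationships are learned online, may be asymmetric, and come with a separate guarantee for every task. Their regret bound, however, is never smaller than the corresponding bound for learning alone. It leaves open how much a given task can gain.

The question is hardest when relatedness is local. In personalized spam filtering, each user may resemble a few others, who resemble a few others in turn. No small neighbourhood has enough data to train a filter, and distant users have little in common. Knowledge must therefore travel through many tasks. Passing it along one link at a time adds an estimation error at every link. Fitting all tasks jointly controls their average error, which says little about any one user.

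We show that almost all of this accumulation can be avoided. Suppose that $m$ of the $K$ tasks share an input distribution and are connected by unknown links of $b$ bits each, and that one of them can be described from scratch in $B$ bits. Then *every one* of these tasks has regret

$$O\big(B/m+(b+\log K)\log m\big),$$

whatever the diameter of the graph and the length of the horizon. The first term is the share each task would pay if all $m$ were known to be identical.

For arbitrary weighted networks, we show that one explicit graph quantity governs the regret of each task. Table 1 summarizes the results for chains. Throughout, we consider the square loss and independently drawn examples.

Table 1: Worst-case regret of the last task in a chain of $D$ links of $b\gtrsim\log K$ bits each.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Common input distribution | $O(b\log D)$ | $\Omega(b\log D)$ |
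| Unknown bounded covariate shift | $b\,e^{O(\sqrt{\log D})}$ | $b\,e^{\Omega(\sqrt{\log D})}$ |
| Common inputs, polynomial time | $O(bD)$ | $D^{1-o(1)}$, assuming planted clique |

### 1.1 Related Work

Cavallanti et al. [2] exploit a known task graph, while Koolen et al. [3] and Herbster et al. [4] discover tasks that share a hypothesis. These results bound the loss summed over tasks. Li et al. [5] and Duan and Wang [6] bound the error of individual tasks, but need the useful tasks to be close to the target or to a common centre. Pentina et al. [7] order the tasks into a sequence and bound their average error.

The closest work concerns transfer along trees. Richards et al. [8] study linear models with sparse differences along edges. With noise and a known tree, their guarantee for a convex joint estimator needs a per-task sample size quadratic in the number of tasks. Their bound for stepwise estimation grows linearly in that number. Campagne et al. [9] bound the error along a cascade by one term per link, damped by the assumption that each task's own training contracts towards its optimum. Both methods are efficient. Ours is not in general, and Theorem 6 explains why. We know of no earlier per-task bound that is logarithmic in the path length in this setting.

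Several ingredients are borrowed. Relating tasks by transformations goes back to Ben-David and Schuller [10], and measuring relatedness by description length appears in Mahmud and Ray [11]. Each layer of our algorithm uses the specialist update [12, 13], which was applied to multiple tasks in [3, 4]. Passing from averages to one index through shrinking windows is inspired by last-iterate analyses of stochastic gradient descent [14, 15]. The lower bounds use the random partitions of [16] and a variant of planted clique cloning [17].

## 2 Relayed Multi-Task Learning

### 2.1 Setup

There are $K$ tasks. Write $[K]=\{1,\dots,K\}$ and $L=\lceil\log_2(K+1)\rceil$. Task $j$ generates examples $(x,y)\in\mathcal X\times[0,1]$ with $x\sim\mu_j$ and $f_j(x)=\mathbb E[y\mid x]$. Examples are independent across tasks and rounds. An extra vertex $0$ carries a known predictor $f_0$, such as a constant. All predictors map $\mathcal X$ to $[0,1]$.

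In round $t$ the learner commits to a predictor $g_k^{(t)}$ for every task, and then observes one example $(x_k^{(t)},y_k^{(t)})$ from each. Let $\ell_k^{(t)}(g)=(g(x_k^{(t)})-y_k^{(t)})^2$, and let $\|\cdot\|_k$ be the norm of $L^2(\mu_k)$. The regret of task $k$ is

$$\mathrm{Reg}_k(T)=\mathbb E\sum_{t\le T}\Big(\ell_k^{(t)}(g_k^{(t)})-\ell_k^{(t)}(f_k)\Big)=\sum_{t\le T}\mathbb E\|g_k^{(t)}-f_k\|_k^2 .$$

Some independence is necessary, since sharing is useless if all tasks receive the same example in each round. A set of tasks has *shift at most $\kappa$* if $\mu_j\le\kappa\mu_{j'}$ for all its members $j,j'$. Thus $\kappa=1$ means a common input distribution.

A *correction* is a map $\phi:\mathcal X\times[0,1]\to[0,1]$ that is 1-Lipschitz in its second argument. It acts on predictors by $(\phi g)(x)=\phi(x,g(x))$. Examples are adding a function and clipping, flipping the label on a region, and overriding the prediction on a region.

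The learner has a countable *dictionary* $\Phi$ of corrections, with lengths satisfying $\sum_{\phi\in\Phi}2^{-|\phi|}\le1$. There is a *link* $j\to k$ of cost at most $c$ if $\phi f_j=f_k$ for some $\phi\in\Phi$ with $|\phi|\le c$. Links may be one-way, and linked predictors may be far apart in norm. The learner is told neither which links exist nor which corrections realize them.

### 2.2 Motivation

Suppose task $a$ has regret $R_a$ and there is a link $a\to j$ of cost $b$. By running exponential weights over corrected versions of the other tasks' predictors, task $j$ attains regret $R_a+O(b+L)$. Over $D$ links this gives $O(D(b+L))$.

A group of $n$ tasks has $n$ times as much data, so it can learn $n$ corrections at an average cost of $O(b+L)$ per member. Some member does at least as well as the average. That member can be the starting point for a group of $n/2$ tasks closer to the target. After $\log D$ such handovers, the group consists of the target alone.

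This argument needs two properties. The inherited regret must pass through each handover with coefficient exactly one. The guarantee must also hold for all groups and starting points at once, since the learner knows neither the groups nor their best members.

### 2.3 Plan Formulation

A *plan* $\pi$ consists of three things:

1. a tree on a subset of $\{0\}\cup[K]$, directed away from its root $a(\pi)$, called the *anchor*;
2. a correction from $\Phi$ on every arc;
3. a nonempty set $S(\pi)$ of nonzero vertices of the tree, which the plan *serves*.

For $j\in S(\pi)$, let $\phi_{\pi,j}$ be the composition of the corrections on the path from the anchor to $j$. It is the identity if $j=a(\pi)$. The length of the plan is

$$|\pi|=\sum_{\text{arcs}}|\phi|+(2L+2)\cdot\#\text{vertices}.$$

A plan is *valid* if $\sup_x|(\phi_{\pi,j}f_{a(\pi)})(x)-f_j(x)|\le1/T$ for all $j\in S(\pi)$. A tree of links gives a valid plan for every $T$.

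### 2.4 Online Formulation

The algorithm has $H$ layers. Layer $i$ keeps a weight $w_{i,\pi}$ for every plan and produces a predictor $h_{i,j}^{(t)}$ for every task. By convention, $h_{i,j}^{(t)}=f_0$ if any of $i,j,t$ is zero.

Among the plans serving $k$, consider the share of weight on those anchored at $j$. These shares form a row-stochastic attention matrix, as in [1], so the algorithm is a stack of such matrices. Each task may also run any single-task baseline $\mathcal A_k$, which receives prior weight $\alpha\in(0,1)$.

---

**Algorithm 1:** Relayed Online Multi-Task Learning (*ROMTL*)

Initialize $w_{i,\pi}=2^{-|\pi|}$. For $t=1,2,\dots$:

1. For each $k$, output the weighted average $g_k^{(t)}$ of $H+1$ experts. One follows $\mathcal A_k$ and has prior $\alpha$. For $i\in[H]$, expert $i$ follows $h_{i,k}^{(t-1)}$ and has prior $(1-\alpha)/H$. An expert's weight is its prior times $\exp(-\frac12\cdot\text{its past loss on task }k)$.
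2. Observe the examples of round $t$.
3. For each $i\in[H]$, and for $j=1,\dots,K$ in order, compute the following over all plans $\pi$ serving $j$:

$$\psi_{i,\pi,j}^{(t)}=\phi_{\pi,j}\,h_{i-1,a(\pi)}^{(t-1)},\qquad h_{i,j}^{(t)}=\frac{\sum_\pi w_{i,\pi}\,\psi_{i,\pi,j}^{(t)}}{\sum_\pi w_{i,\pi}},$$

$$w_{i,\pi}\leftarrow w_{i,\pi}\exp\Big(\tfrac12\ell_j^{(t)}(h_{i,j}^{(t)})-\tfrac12\ell_j^{(t)}(\psi_{i,\pi,j}^{(t)})\Big).$$

---

### 2.5 Regret Bound

**Theorem 1.** *Let $S_0=\{0\}$, and let $S_1,\dots,S_J\subseteq[K]$ be nonempty sets with $S_J=\{k\}$ and $J\le H$, whose union has shift at most $\kappa$. Suppose that for every $i\in[J]$ and every $a\in S_{i-1}$, some valid plan has anchor $a$, serves exactly $S_i$, and has length at most $u_i|S_i|$. Then ROMTL satisfies*

$$\mathrm{Reg}_k(T)\le3\sum_{i=1}^J\kappa^{J-i}u_i+1+2\ln\frac H{1-\alpha}.\tag{1}$$

*Moreover, on every data sequence, the cumulative loss of task $k$ exceeds that of $\mathcal A_k$ by at most $2\ln(1/\alpha)$.*

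A *network* is a connected undirected graph on vertex $0$ and some of the tasks, with edge costs $c_e\ge1$. The tasks *follow* the network if every edge $e$ carries links of cost at most $c_e$ in both directions. Links into $0$ are not required. For a task $k$ in the network, define

$$r_k(m)=\min\{\text{cost of a subtree containing }k\text{ and either vertex }0\text{ or at least }m\text{ tasks}\},$$

$$\tau_k=\max_{m\ge1}\frac{r_k(m)}m .$$

Thus $\tau_k$ is the cost per member of assembling a group around $k$, at the least favourable group size.

**Corollary 2.** *Run ROMTL with $H=L$ and $\alpha=1/2$. Suppose that the tasks in the chain, set or network below have a common input distribution. The following hold for all $T$.*

*(a) If $0\to j_1\to\dots\to j_D=k$ is a chain of distinct tasks, whose first link costs at most $B$ and whose other links cost at most $b$, then*
$$\mathrm{Reg}_k(T)=O\big(B/D+(b+L)\log2D\big).$$

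*(b) If $m$ tasks are connected by two-way links of cost at most $b$, and one of them has a link from $0$ of cost at most $B$, then each of them has*
$$\mathrm{Reg}_k(T)=O\big(B/m+(b+L)\log2m\big).$$

*(c) For every network that the tasks follow and every task $k$ in it,*
$$\mathrm{Reg}_k(T)=O\big((\tau_k+L)L\big).$$

*Under shift at most $\kappa$, these bounds hold after multiplication by $\exp(O_\kappa(\sqrt{\log N}))$, where $N=D$, $m$ and $K$ respectively.*

**Corollary 3.** *Let the tasks have a common input distribution on the unit ball of $\mathbb R^d$, and let $f_j(x)=\frac12+\langle w_j,x\rangle$ with $\|w_j\|_2\le\frac12$. Join two tasks if their weights differ in at most $s\ge1$ coordinates. For a dictionary depending only on $d$ and $T$, every task in a connected component of size $m$ has regret*

$$O\big((d/m+s\log2m)\log(2dT)+L\log2m\big).$$

All proofs appear in the supplementary material. We note four consequences.

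1. The algorithm takes no network as input. Each task obtains the bound of whichever true network suits it best, and tasks outside that network are arbitrary.
2. The bounds hold with constant $\alpha$. Protection against negative transfer therefore costs only an additive constant.
3. A source with $\nu$ examples per round can be treated as $\nu$ identical tasks. If the identity correction is short, part (b) then covers transfer from information-rich to information-poor tasks.
4. Averaging a task's predictors gives batch excess risk at most $\mathrm{Reg}_k(T)/T$. For noise-free binary labels, thresholding them makes at most $4\,\mathrm{Reg}_k(T)$ mistakes in expectation.

## 3 Lower Bounds

A *family* of problems has one known domain, dictionary and starting predictor. We say that it *forces* regret $R$ on task $k$ if every learner has $\mathrm{Reg}_k(T)\ge R$ on some member. Our minimax statements take the worst case over families, so a particular dictionary may be easier.

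### 3.1 Arbitrary Networks

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every network and every task $k$ in it, some family of noise-free binary problems with a common input distribution follows the network with costs $c_e+5L$ and forces*

$$\mathrm{Reg}_k(T)\ge\frac{\tau_k}{CL^2}-L\qquad\text{for all }T\ge\tau_k.$$

*This holds even if the learner knows the network.*

Together with Corollary 2(c), this identifies $\tau_k$ as the minimax regret of task $k$, up to polylogarithmic factors and terms. To the same precision, knowing the network brings no statistical advantage.

### 3.2 Chains

**Theorem 5.** *Let $K=D$ and let $b$ be a positive integer. In each case below, there is a family whose tasks form a known chain from $0$ to $k$, with all link costs at most $b+L$.*

*(a) For every $T\ge b(1+\ln D)$, a family with a common input distribution forces $\mathrm{Reg}_k(T)\ge\frac b{16}\ln(D+1)$.*

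*(b) For every $\kappa>1$ there is $c_\kappa>0$ such that, for all large $D$ and all $b\ge4L$, a family with shift at most $\kappa$ forces $\mathrm{Reg}_k(T)\ge b\exp(c_\kappa\sqrt{\log D})$ for some $T$.*

Both rates in Corollary 2(a) are therefore optimal, the second up to the constant in the exponent. Even an unknown shift of one percent makes the cost of distance grow faster than every power of $\log D$.

### 3.3 Polynomial-Time Learners

Let $\mathcal X$ and $\Phi$ be finite. Call a learner *efficient* if it outputs its predictors as tables in time polynomial in $K,T,|\mathcal X|,|\Phi|$. Restricting ROMTL to plans with at most one arc, with $H=K$, takes polynomially many arithmetic operations. The proof of Theorem 1 with singleton sets then gives regret $O(D(b+L))$ on a chain with common inputs.

The *planted clique hypothesis* concerns $G(n,1/2)$ and the same graph with a clique planted on $\lceil n^{1/3}\rceil$ random vertices. It states that no randomized polynomial-time test distinguishes them with error probability tending to zero.

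**Theorem 6.** *Assume the planted clique hypothesis and fix $\varepsilon\in(0,1)$. No efficient learner guarantees $\mathrm{Reg}_k(T)\le D^{1-\varepsilon}(b+L)^{O(1)}$ whenever $k$ is reached from $0$ by an unknown chain of $D$ links of cost at most $b$. This holds even if all inputs are uniformly distributed.*

## 4 Conclusion

Transfer is transitive at logarithmic cost, for each task separately and without knowledge of the relationships. On any network, the quantity $\tau_k$ measures what task $k$ must pay. Unknown covariate shift and limited computation each raise the cost of distance, to the rates in Table 1. It remains open to close the factor of order $L^3$ between Corollary 2(c) and Theorem 4, and to find natural conditions under which long relays can be computed efficiently.

## References

[1] K. Murugesan, H. Liu, J. Carbonell, Y. Yang. Adaptive smoothed online multi-task learning. *NIPS*, 2016.

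[2] G. Cavallanti, N. Cesa-Bianchi, C. Gentile. Linear algorithms for online multitask classification. *JMLR*, 2010.

[3] W. Koolen, D. Adamskiy, M. Warmuth. Putting Bayes to sleep. *NIPS*, 2012.

[4] M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.

[5] S. Li, T. Cai, H. Li. Transfer learning for high-dimensional linear regression. *JRSS B*, 2022.

[6] Y. Duan, K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 2023.

[7] A. Pentina, V. Sharmanska, C. Lampert. Curriculum learning of multiple tasks. *CVPR*, 2015.

[8] D. Richards, S. Negahban, P. Rebeschini. Distributed machine learning with sparse heterogeneous data. arXiv:1912.01417.

[9] E. Campagne, Y. Amara-Ouali, Y. Goude, M. Mougeot, A. Kalogeratos. Cascaded transfer: learning many tasks under budget constraints. arXiv:2601.21513.

[10] S. Ben-David, R. Schuller. Exploiting task relatedness for multiple task learning. *COLT*, 2003.

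[11] M. Mahmud, S. Ray. Transfer learning using Kolmogorov complexity. *NIPS*, 2007.

[12] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[13] A. Chernov, V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.

[14] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

[15] P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.

[16] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.

[17] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[18] A. Kumar, T. Ma, P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

[19] H. Wang, B. Li, H. Zhao. Understanding gradual domain adaptation. *ICML*, 2022.

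[20] R. Barve, P. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 1997.

[21] P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

---

# Supplementary Material

## Theoretical Proofs

We use two standard Chernoff bounds. If $X$ has mean $\lambda$ and is Poisson or a sum of independent indicators, then

$$\Pr[X\ge v]\le2^{-v}\ \text{ for }v\ge6\lambda,\qquad\Pr[X\le\lambda/2]\le e^{-\lambda/8}.\tag{2}$$

### Proof of Theorem 1

**Initial weights.** Let $\beta=2^{-2L-2}\le1/(4(K+1)^2)$. To specify a plan, choose an anchor and whether it is served. Every other vertex is either absent, or has a parent, a correction and a served flag. Hence

$$\sum_\pi2^{-|\pi|}\le2(K+1)\beta\,(1+2K\beta)^K\le\tfrac14e^{1/2}<1 .$$

**One layer.** For $y\in[0,1]$, the function $s\mapsto e^{-(s-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, an update never increases the total weight of a layer. Every final weight is therefore at most one. Taking logarithms, every plan satisfies

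$$\sum_{t\le T}\sum_{j\in S(\pi)}\Big(\ell_j^{(t)}(h_{i,j}^{(t)})-\ell_j^{(t)}(\psi_{i,\pi,j}^{(t)})\Big)\le(2\ln2)|\pi|.\tag{3}$$

Both predictors in each summand depend only on earlier rounds and on the round-$t$ examples of tasks before $j$. They are thus independent of $(x_j^{(t)},y_j^{(t)})$. Define $R_{i,j}=\sum_{t\le T}\mathbb E\|h_{i,j}^{(t)}-f_j\|_j^2$. Taking expectations in (3) gives

$$\sum_{j\in S(\pi)}R_{i,j}\le\sum_{j\in S(\pi)}\sum_{t\le T}\mathbb E\|\psi_{i,\pi,j}^{(t)}-f_j\|_j^2+(2\ln2)|\pi|.\tag{4}$$

**Handover.** Set $\rho_0=0$ and $\rho_i=\min_{j\in S_i}R_{i,j}$. Let $a\in S_{i-1}$ attain $\rho_{i-1}$, with $a=0$ if $i=1$. This index is deterministic. Let $\pi$ be the plan that the hypothesis provides for $a$.

Compositions of corrections are 1-Lipschitz and $\pi$ is valid. So for $j\in S_i$ we have, pointwise,

$$|\psi_{i,\pi,j}^{(t)}-f_j|\le|h_{i-1,a}^{(t-1)}-f_a|+1/T .$$

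Both absolute values lie in $[0,1]$, so the same inequality holds for their squares with $2/T$ in place of $1/T$. Integrate against $\mu_j$ and sum over $t$. The first round of the anchor contributes at most $1$. Its other rounds contribute at most $\kappa\rho_{i-1}$, by the shift assumption if $a\ne0$ and trivially if $a=0$. Therefore

$$\sum_{t\le T}\mathbb E\|\psi_{i,\pi,j}^{(t)}-f_j\|_j^2\le\kappa\rho_{i-1}+3 .$$

Substitute this in (4) and divide by $|S_i|$. Since $u_i\ge2L+2\ge4$,

$$\rho_i\le\kappa\rho_{i-1}+3+(2\ln2)u_i\le\kappa\rho_{i-1}+3u_i .$$

As $S_J=\{k\}$, it follows that $R_{J,k}\le3\sum_i\kappa^{J-i}u_i$.

**Output.** The argument for (3) also applies to step 1 of the algorithm. On every sequence, the loss of $g_k$ exceeds that of an expert with prior $p$ by at most $2\ln(1/p)$. Choosing $\mathcal A_k$ proves the second claim. Expert $J$ uses $h_{J,k}$ with a delay of one round, so its regret is at most $1+R_{J,k}$. This proves (1). $\square$

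### Proof of Corollary 2

In each case we find sets $A_0=\{k\},A_1,\dots,A_I$ with $|A_p|=2^p$ and $I<L$, and a number $u$, such that:

- for $p'<p$ and each $a\in A_p$, a valid plan with anchor $a$ serves $A_{p'}$ and has length at most $u2^p$;
- a valid plan with anchor $0$ serves $A_I$ and has length at most $B+u2^I$.

Given these sets and an integer $s\ge1$, apply Theorem 1 to $A_I,A_{I-s},A_{I-2s},\dots$, ending with $A_0$. There are $J=\lceil I/s\rceil+1\le L$ sets. We may take $u_1=B/2^I+u$ and $u_i=2^su$ for $i\ge2$. Thus

$$\mathrm{Reg}_k(T)=O\Big(\kappa^{\lceil I/s\rceil}\big(B/2^I+J2^su\big)+\log2L\Big).$$

Take $s=1$ when $\kappa=1$, and $s=\max(1,\lceil\sqrt I\rceil)$ otherwise. It remains to construct the sets.

**(a)** Number the chain backwards, giving $k$ position $1$. Let $A_p$ consist of positions $2^p,\dots,2^{p+1}-1$, and let $I=\lfloor\log_2(D+1)\rfloor-1$. The path from a member of $A_p$ to $k$ contains every $A_{p'}$ with $p'<p$ and has fewer than $2^{p+1}$ vertices. The whole chain has $D+1<2^{I+2}$ vertices. So $u=4(b+2L+2)$ works.

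**(b)** Grow a connected set from $k$, one task at a time. Let $A_p$ be its first $2^p$ tasks, and let $I=\lfloor\log_2m\rfloor$. From an anchor in $A_p$, use a spanning tree of $A_p$. From $0$, use the link of cost $B$ followed by a spanning tree of all $m$ tasks. So $u=2(b+2L+2)$ works.

**(c)** Let $\mathcal T_p$ attain $r_k(2^p)\le2^p\tau_k$. We may assume that either $\mathcal T_p$ avoids $0$ and has exactly $2^p$ tasks, or it contains $0$ and has fewer than $2^p$ tasks. Indeed, if it avoids $0$, delete surplus leaves other than $k$. If it contains $0$, keep only the path from $k$ to $0$, and cut this path after its $2^p$-th task if it has that many.

We have $\mathcal T_0=\{k\}$, and $\mathcal T_L$ contains $0$ because $2^L>K$. Let $I+1$ be the first index whose tree contains $0$. For $p\le I$, let $A_p$ be the vertex set of $\mathcal T_p$.

All these trees contain $k$, so the union of any two is connected. From an anchor in $A_p$, use a spanning tree of $\mathcal T_p\cup\mathcal T_{p'}$. From $0$, use one of $\mathcal T_{I+1}\cup\mathcal T_I$. So $B=0$ and $u=3(\tau_k+2L+2)$ work. $\square$

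### Proof of Corollary 3

Let $f_0\equiv\frac12$ and $\eta=1/(2dT)$. For each $\delta\in(\eta\mathbb Z\cap[-1,1])^d$, include the correction that adds $\langle\delta,x\rangle$ and clips to $[0,1]$. Give it length $\log_2(d+1)+\|\delta\|_0\log_2(4d^2T)$. At most $(4d^2T)^q$ such vectors have $q$ nonzero entries, so this is a dictionary.

Round each coordinate of each $w_j$ towards zero onto $\eta\mathbb Z$. The rounded predictors take values in $[0,1]$ and are uniformly within $1/(2T)$ of the true ones. Equal coordinates stay equal. Hence the rounded predictors have the links of Corollary 2(b), with $B=O(d\log2dT)$ and $b=O(s\log2dT)$.

By the Lipschitz property, a plan that is exact for the rounded predictors is valid for the true ones. The proof of Corollary 2(b) therefore applies. $\square$

### Proof of Theorem 4

Each task will be a parity with hidden coefficients. We place the coefficients so that adjacent tasks differ in few of them, while every group near $k$ has more unknowns than examples.

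We use the following result of [16]. Every metric $d$ on $N\ge2$ points with nonzero distances at least $1$ admits a random sequence of partitions $\mathcal P_0,\mathcal P_1,\dots$, each refining the next, with these properties. The partition $\mathcal P_0$ consists of singletons, the parts of $\mathcal P_i$ have diameter at most $2^i$, and for an absolute constant $C_0\ge1$,

$$\sum_i2^i\Pr[\mathcal P_i\text{ separates }v,v']\le C_0\,d(v,v')\log_2N\quad\text{for all }v,v'.\tag{5}$$

Apply this to the shortest-path metric of the network. Write $\tau=\tau_k$, and choose $m$ with $r:=r_k(m)=\tau m$. Set

$$n=\Big\lfloor\frac\tau{768C_0L^2}\Big\rfloor,\qquad\Delta=\frac r{4L},\qquad I=\lfloor\log_2\Delta\rfloor,\qquad U=\{j:d(k,j)\le r/2\}.$$

Take $C=6\cdot768\,C_0$. The claim is trivial if $n<L+2$, so assume $n\ge L+2$. Then $I\ge0$, and it suffices to force regret $n/6$ in the first $n$ rounds. Note that $d(k,0)\ge r$.

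**Step 1: sets near $k$ are spread out.** A connected subgraph that meets $U$ and contains $m$ tasks costs at least $r/2$. Otherwise, joining it to $k$ would contradict the definition of $r$.

Suppose $S\subseteq U$ lies in a connected subgraph of cost $c$. A walk around a spanning tree has length at most $2c$. It contains $\lfloor|S|/m\rfloor$ non-overlapping subwalks that each visit $m$ members of $S$. Each has length at least $r/2$, so

$$|S|\le m+4c/\tau.\tag{6}$$

Now let $S\subseteq U$ be arbitrary, and let $N_i(S)$ count the parts of $\mathcal P_i$ that meet $S$. Choose a representative in $S$ for each such part. For $i<I$, join it to the representative of its parent part by a path of cost at most $2^{i+1}$. This connects $S\cap Q$ for each $Q\in\mathcal P_I$. Apply (6) to each nonempty $S\cap Q$ and sum. Since $m\le8L2^I/\tau$,

$$|S|\le mN_I(S)+\frac8\tau\sum_{i<I}2^iN_i(S)\le\frac{8L}\tau\sum_{i\le I}2^iN_i(S).\tag{7}$$

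**Step 2: placing the unknowns.** For every vertex set $A$ meeting $U$, independently create a Poisson number of *coordinates with support $A$*, with mean

$$\frac1{12C_0L}\sum_{i\le I}2^i\Pr[A\in\mathcal P_i].$$

All supports have diameter at most $\Delta$, so none contains $0$. Let $\Gamma(S)$ be the set of coordinates whose support meets $S$. Say that a coordinate *separates* an edge if its support contains exactly one endpoint.

By (5), the expected number of coordinates separating $e$ is at most $c_e/6$. By (7), $\mathbb E|\Gamma(S)|\ge8n|S|$ for all $S\subseteq U$. We claim that some outcome has both of the following properties:

$$\text{at most }c_e+3L\text{ coordinates separate each edge }e;\qquad|\Gamma(S)|\ge4n|S|\text{ for all }S\subseteq U.\tag{8}$$

By (2), the first fails with probability at most $\frac12(K+1)^22^{-3L}\le\frac14$. The second fails with probability at most $\sum_{s\ge1}(Ke^{-n})^s\le\frac13$. Fix an outcome satisfying (8).

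Let inputs be uniform vectors over $\mathbb F_2$ indexed by the coordinates. Draw a hidden vector $z$ in the same way, and set

$$f_0=0,\qquad f_j(x)=\sum_{v\in\Gamma(\{j\})}z_vx_v\bmod2 .$$

For each edge $e$ and each vector $\delta$ supported on the coordinates separating $e$, include the correction that replaces $s$ by $1-s$ where $\langle\delta,x\rangle=1$. Give it length $c_e+5L$. There are at most $2^{2L}$ edges, so by (8) this is a dictionary. Every $z$ gives a problem that follows the network with the stated costs.

**Step 3: distant tasks cannot determine $k$.** Let $S^*$ maximize $2n|S|-|\Gamma(S)|$ over $S\subseteq[K]$. Comparing $S^*$ with $S^*\cup W$ gives

$$|\Gamma(W)\setminus\Gamma(S^*)|\ge2n|W|\quad\text{for all }W\subseteq[K]\setminus S^*.\tag{9}$$

We show that $k\notin S^*$. For $0\le i\le L$, let $Z_i=\{j\in S^*:d(k,j)\le i\Delta\}$, a subset of $U$. For $i<L$, a support that meets $Z_i$ cannot meet $S^*\setminus Z_{i+1}$. Comparing $S^*$ with $S^*\setminus Z_{i+1}$ therefore gives

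$$2n|Z_{i+1}|\ge|\Gamma(S^*)|-|\Gamma(S^*\setminus Z_{i+1})|\ge|\Gamma(Z_i)|\ge4n|Z_i| .$$

If $k\in S^*$, then $|Z_L|\ge2^L>K$, which is impossible.

**Step 4: the labels are unpredictable.** Reveal the entries of $z$ in $\Gamma(S^*)$. This determines all tasks in $S^*$. Each of the first $n$ labels of any other task is an affine function of the remaining entries.

Take a nonempty collection of these labels, and let $W$ be the set of tasks involved. The sum of their linear parts is uniform on the coordinates $\Gamma(W)\setminus\Gamma(S^*)$. By (9), it vanishes with probability at most $2^{-2n|W|}$. At most $K^w2^{nw}$ collections involve exactly $w$ tasks. The linear parts are therefore linearly independent, except with probability at most $\sum_{w\ge1}(K2^{-n})^w\le\frac13$.

On that event, given all inputs and the revealed entries, these labels are independent fair bits. Each of the first $n$ predictions for $k$ then has expected loss at least $\frac14$, while $f_k$ has loss zero. The regret averaged over $z$ is at least $n/6$. $\square$

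### Proof of Theorem 5

**(a)** Number the tasks backwards, giving $k$ position $1$. The domain has points $(i,v)\in[D]\times[b]$, each of mass $1/(2iT)$. Their total mass is at most $\frac12$. One further point carries the remaining mass and always has label $0$.

Let $f_0=0$, and draw independent fair bits $z_{i,v}$. The task at position $p$ labels $(i,v)$ by $z_{i,v}$ if $p\le i$, and by $0$ otherwise. The link into position $i$ flips the labels on a subset of $\{i\}\times[b]$. There are at most $D2^b$ such corrections, so each can have length $b+L$.

Only $i$ tasks can reveal $z_{i,v}$, and they do so within $T$ rounds with probability at most $\frac12$. In every round, the expected squared error at $(i,v)$ is thus at least $\frac18$. The average regret is at least

$$T\sum_{i\le D}\frac b{2iT}\cdot\frac18\ge\frac b{16}\ln(D+1).$$

**(b)** We divide the chain into $J$ windows. Each window adds a hidden signal, and tilts its inputs so that the earlier signals cancel the new one on average. This allows the signals to grow geometrically without being detected.

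*Signals.* Let $\theta=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$. Define positive numbers $a_i$ and $v_i=\sum_{l\le i}a_l^2$ by $a_i=\frac\theta2\sqrt{v_{i-1}}$ for $i\ge2$, scaled so that $v_J=1/(4J)$. Then $\sum_ia_i\le\frac12$ and

$$1/a_1=2\sqrt J\,(1+\theta^2/4)^{(J-1)/2}=e^{\Theta_\kappa(J)} .$$

For $s\in\{\pm1\}^J$, let $F_i(s)=\sum_{l\le i}a_ls_l$. Under uniform signs $\mathbb EF_i^4\le3v_i^2$, so Hölder's inequality gives $\mathbb E|F_i|\ge\sqrt{v_i/3}$. Hence $\theta_i:=a_i/\mathbb E|F_{i-1}|\le\theta$ for $i\ge2$.

Let $P_0$ and $P_1$ be uniform on $\{\pm1\}^J$. For $i\ge2$, let $P_i$ have density $1-\theta_is_i\operatorname{sign}F_{i-1}(s)$ relative to the uniform law, where $\operatorname{sign}0=0$. Under $P_i$, the signs $s_i,\dots,s_J$ are uniform, and

$$\mathbb E_{P_i}[F_i\mid s_i,\dots,s_J]=a_is_i-\theta_is_i\,\mathbb E|F_{i-1}|=0 .$$

Consequently, for $i\ge2$,

$$s\sim P_i,\quad y\sim\mathrm{Bernoulli}\big(\tfrac12+F_i(s)\big)\quad\Longrightarrow\quad(y,s_i,\dots,s_J)\text{ is uniform}.\tag{10}$$

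*Tasks.* Let $M=\lceil1/a_1\rceil\ge2$, $n_i=M^{J-i}$ and $T=\lfloor b/(48a_1)\rfloor$. Choose the largest $J$ with $M^J\le D$. Then $J=\Theta_\kappa(\sqrt{\log D})$ and $\sum_in_i\le D$.

An input is $x=(p_l,u_l,\xi_l)_{l\le J}$, with $p_l\in[n_l]$, $u_l\in\mathbb F_2^b$ and $\xi_l\in\{\pm1\}$. Draw independent uniform keys $z_{l,p}\in\mathbb F_2^b$ for $p\in[n_l]$, and define

$$s_l(x)=\xi_l\,(-1)^{\langle z_{l,p_l},u_l\rangle}.$$

Window $i$ has $n_i$ tasks. Its $q$-th task generates an example as follows.

1. Draw all $p_l$ and $u_l$ uniformly.
2. Set the *depth* $e=i$ if $p_i\le q$, and $e=i-1$ otherwise.
3. Draw $s\sim P_e$, and choose the $\xi_l$ so that $s_l(x)=s_l$.
4. Draw $y\sim\mathrm{Bernoulli}(\frac12+F_e(s))$.

Let $f_0\equiv\frac12$. To have exactly $D$ tasks, begin the chain with tasks whose depth is always zero. The target $k$ is the single task of window $J$.

All input densities lie in $[1-\theta,1+\theta]$ relative to the uniform law, so the shift is at most $\kappa$. The link into the $q$-th task of window $i$ adds $a_is_i(x)\mathbf 1[p_i=q]$ and clips. This correction depends on the keys only through $z_{i,q}$. Counting the identity, there are at most $(D+1)2^b$ corrections, so each can have length $b+L$.

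*The data look uniform.* Let $G_l$ be the law of all data from $T$ rounds, averaged over the keys, after $\xi_1,\dots,\xi_l$ are replaced by fresh uniform signs in every example. Then $G_0$ is the true law. Under $G_J$, the labels are independent fair bits, independent of the inputs.

To compare $G_{l-1}$ with $G_l$, discard $s_1,\dots,s_{l-1}$, which no longer appear in the data. In an example of depth below $l$, the sign $s_l$ is uniform and independent of all the other remaining variables. By (10), the same holds at depth $l$ when $l\ge2$.

At depth $1$, generate $y$ by setting it to $(1+s_1)/2$ with probability $2a_1$, and by a fair coin otherwise. In the second case $s_1$ is again independent of the rest. In all the cases just listed, $\xi_l$ is already a fresh uniform sign. Call the other examples *exposed*. They lie in windows after $l$ or, when $l=1$, are examples of window $1$ whose label copied $s_1$.

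Fix $p\in[n_l]$. The number of exposed examples with $p_l=p$ is a sum of independent indicators, with mean at most

$$2T/M+2a_1T\le4a_1T\le b/12 .$$

By (2), this number is below $b/2$, except with probability $2^{-b/2}$. Exposure does not depend on the vectors $u_l$. So the vectors $u_l$ of these examples are linearly independent, except with further probability $2^{-b/2}$.

When this holds for every $p$, the uniform keys of level $l$ make the exposed $\xi_l$ fresh uniform signs too. Thus $G_{l-1}$ and $G_l$ are within total variation distance $2n_l2^{-b/2}$. Summing over $l$ and using $b\ge4L$, the distance between $G_0$ and $G_J$ is at most $2/D$.

*Regret.* In each round, the learner's expected loss on $k$ is therefore at least $\frac14-\frac2D$. The expected loss of $f_k$ is

$$\tfrac14-\mathbb E_{P_J}F_J^2\le\tfrac14-(1-\theta)v_J\le\tfrac14-\tfrac1{8J}.$$

For large $D$, the regret averaged over the keys is at least $T/(16J)=b\,e^{\Omega_\kappa(J)}$. $\square$

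### Proof of Theorem 6

Suppose such a learner exists. We use it to test a graph on $n$ vertices for a planted clique of size $\omega=\lceil n^{1/3}\rceil$. Below, "with high probability" means with probability $1-o(1)$.

**Simulation.** Use $K=\lfloor n/2\rfloor$ vertices as tasks. Use $M=\lceil n\omega^{-\varepsilon/2}\rceil$ other vertices as the domain, identified with $[M]$. Set

$$T=M,\qquad q=\lceil\log_2n\rceil,\qquad p=2^{-1/q},\qquad f_0\equiv p .$$

Call $x$ *open* for task $j$ if $x\le jM/K$. Prepare $q$ labels for every pair $(j,x)$ as follows.

- If $x$ is not open for $j$, draw them independently from $\mathrm{Bernoulli}(p)$.
- If $x$ is open and adjacent to $j$, set them all to $1$.
- If $x$ is open and not adjacent to $j$, draw them from $\mathrm{Bernoulli}(p)^{\otimes q}$, conditioned on not all being $1$.

Since $p^q=\frac12$, a fair random edge yields exactly $q$ independent $\mathrm{Bernoulli}(p)$ labels. Draw inputs uniformly, and answer each with the next unused label. The probability that some pair runs out of labels is at most $KM/q!=o(1)$. Finite-precision sampling changes the law by $o(1)$ in total variation.

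**The clique gives a chain.** In the planted case, let $R$ and $Q$ be the clique vertices among the tasks and in the domain, and condition on them. Up to the $o(1)$ error above, the data come from the following problem. A task $j\in R$ has $f_j=1$ on its open points in $Q$, and $f_j=p$ elsewhere. Every other task has $f_j=f_0$.

With high probability, $\omega/3\le|R|\le\omega$ and $|Q|\ge\gamma:=\omega^{1-\varepsilon/2}/2$. Let $g=\lceil2(n/\omega)\ln n\rceil$. A given run of $g$ consecutive tasks misses $R$ with probability at most $n^{-2}$. Let $s=\lceil12/\varepsilon\rceil$. A given run of $\lceil gM/K\rceil+1$ domain points contains at least $s$ members of $Q$ with probability at most

$$\big(O(\omega^{-\varepsilon/2}\log n)\big)^s\le n^{-2+o(1)} .$$

By a union bound, with high probability neither event occurs for any run.

The members of $R$, in increasing order, then form a chain from $0$ of length $D=|R|$. Each link overrides at most $s$ points with the value $1$. Let $\Phi$ contain all such corrections, with equal lengths. Then $|\Phi|\le(M+1)^s$ and $b=O_\varepsilon(\log n)$, so the learner runs in time polynomial in $n$. For the last task $k$ of the chain, the set $Q_k=\{x:f_k(x)=1\}$ contains all but at most $s$ points of $Q$.

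**The test.** Let $\bar g_j$ be the average of the learner's $T$ predictors for task $j$, and let $\widehat Q_j=\{x:\bar g_j(x)>(1+p)/2\}$. Report a clique if, for some $j$, we have $|\widehat Q_j|\ge\gamma/2$ and at least $\omega/3$ tasks are each adjacent to at least $90\%$ of $\widehat Q_j$.

In the chain problem, convexity and $T=M$ give

$$\mathbb E\sum_x(\bar g_k(x)-f_k(x))^2\le\mathrm{Reg}_k(T)\le\omega^{1-\varepsilon}(\log n)^{O(1)} .$$

Since $1-p\ge1/(2q)$, each point of $\widehat Q_k\triangle Q_k$ contributes at least $1/(16q^2)$ to this sum. By Markov's inequality, $|\widehat Q_k\triangle Q_k|=o(\gamma)$ with high probability. Every member of $R$ is adjacent to all of $Q_k$, so the test reports a clique.

In $G(n,1/2)$, fix $c\ge\gamma/2$ domain points and $\lceil\omega/3\rceil$ tasks. By Hoeffding's inequality, the edge density between them is at least $0.9$ with probability at most $e^{-c\omega/10}$. There are at most $n^{c+\omega}$ such choices, and

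$$\sum_{c\ge\gamma/2}n^{c+\omega}e^{-c\omega/10}=o(1).$$

So with high probability the test reports no clique, whatever the learner outputs. This contradicts the planted clique hypothesis. $\square$

## Relationship to Gradual Domain Adaptation and Concept Drift

Gradual domain adaptation also passes a predictor along a path. Its error bounds were first exponential [18] and later linear [19] in the number of steps. That setting differs from ours in three ways: i) the intermediate domains are unlabeled; ii) their order is given; iii) consecutive domains are close as distributions. The two kinds of bound are therefore not directly comparable.

Learning under concept drift [20] gives guarantees at each time step, but it too assumes a known order and changes of small probability. Our corrections need only be short to describe, and may change the prediction everywhere.

Covariate shift is known to amplify misspecification error in a single regression problem [21]. Theorem 5(b) shows that a related amplification compounds along a chain and that no learner can avoid it, even when every link is exact.
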